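\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain} \numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem*{example*}{Example}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title{The star and core loci of neural networks, by counting zero layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cooper found two families of critical points of the loss function $L$ of a deep nonlinear network: the star locus, and inside it the core locus, where the Hessian is positive semidefinite and almost entirely zero. We prove both theorems in a few lines, without differentiating through the layers. A network with a zero weight matrix is constant, and changing $k$ parameters cannot disturb all of $k+1$ zero matrices. The argument applies to larger loci than the original ones. For very wide networks, we also give a short proof of Cooper's theorem on level sets, and show by example that its stated corollary on zero eigenvalues needs a further hypothesis.
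\end{abstract}

\maketitle

\section{Introduction}
Neural networks are trained by gradient methods, so one would like to know where the gradient of the loss function $L$ vanishes and what $L$ looks like nearby. A negative eigenvalue of the Hessian allows perturbed gradient descent to leave a critical point quickly \cite{jin}. Critical points with a degenerate, positive semidefinite Hessian come with no such guarantee.

Cooper \cite{cooper} showed that deep nonlinear networks have positive dimensional families of these points, whatever the widths and the data. In this paper we give a short explanation of that fact.

\subsection{Previous results}
The main results of \cite{cooper} on deep networks are Theorems 3.1 and 3.2 there. The first says that a set $S$, the star locus, consists of critical points. The second determines the Hessian on a subset $C$, the core locus. The proofs expand the first and second derivatives of the network by the chain rule and treat the terms in cases, according to the types and layers of the parameters involved. Bottman, Cooper, and Lerario \cite{bcl} later applied these theorems to regularized losses. We know of no other proof of them.

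Both ingredients of our argument have precedents. The first is that zero weight matrices create flat critical points. For deep linear networks this was observed by Kawaguchi \cite{kawaguchi}. Achour, Malgouyres, and Gerchinovitz \cite[\S 3.2]{amg} classified the critical points of linear networks to second order, and noted that their ``tightness'' condition holds as soon as three weight matrices have the same rank as the full product. The rank zero case is a linear counterpart of the core locus.

The second is that a constant network does best by predicting the mean label. Lu, Su, and Karniadakis \cite[Corollary 5]{lsk} showed that the gradient vanishes when a ReLU network has collapsed to the mean. The same property of the mean enters Cooper's computation, as the vanishing of the sum of the residuals.

\subsection{Our contribution}
We replace $L$ by the loss of a constant predictor before taking any derivatives. The pigeonhole principle shows that this does not change the derivatives we need, and the case analysis disappears. Write $f_p$ for the network with parameters $p \in \R^d$, and $\bar y \in \R^b$ for the mean of the $n$ labels.

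\medskip

\noindent
{\bf Theorem \ref{star}.}
If $f_p(0) = \bar y$ and at least two weight matrices of $p$ are zero, then $p$ is critical. This applies to all $p \in S$.

\medskip

\noindent
{\bf Theorem \ref{core}.}
If $f_p(0) = \bar y$ and at least three weight matrices of $p$ are zero, then $p$ is a degenerate critical point whose Hessian has $b$ positive and $d-b$ zero eigenvalues. This applies to all $p \in C$, and there the only nonzero eigenvalue is $2n$.

\medskip

These contain Cooper's two theorems, once two misprints in the definitions of $S$ and $C$ are corrected and the single positive eigenvalue is understood to have multiplicity $b$. We show in Section \ref{conventions} that all three adjustments are forced.

We also revisit the results of \cite{cooper} on very wide networks. The theorem that level sets contain large affine subspaces follows from rank--nullity (Theorem \ref{level}). The corollary drawn from it, that all critical points are degenerate, is false in general (Proposition \ref{saddle}).

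\subsection{Outline of paper}
Section \ref{setting} fixes notation. Section \ref{deep} proves the two main theorems. Section \ref{wide}, which is independent of it, treats very wide networks. In Section \ref{discussion} we compare our argument with the original one.

\section{Setting and notation}\label{setting}
We use the notation of \cite{cooper}. Fix positive widths $a = m_0, m_1, \ldots, m_\ell = b$ and a smooth activation $\sigma \colon \R \to \R$ with $\sigma(0) = 0$, applied to vectors coordinatewise. A parameter vector
$$p = (M_1, b_1, \ldots, M_\ell, b_\ell) \in \R^d$$
lists the entries of the weight matrices $M_i \in \R^{m_i \times m_{i-1}}$ and the biases $b_i \in \R^{m_i}$. It determines the function
$$f_p = A_\ell \circ \sigma \circ A_{\ell-1} \circ \cdots \circ \sigma \circ A_1, \qquad A_i(z) = M_i z + b_i.$$
Given data $(x_\alpha, y_\alpha) \in \R^a \times \R^b$ for $1 \leq \alpha \leq n$, the loss and the mean label are
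$$L(p) = \sum_{\alpha=1}^n |f_p(x_\alpha) - y_\alpha|^2, \qquad \bar y = \frac1n \sum_{\alpha=1}^n y_\alpha.$$
A critical point $p$ is degenerate if the matrix $\Hess L(p)$ of second partial derivatives is singular.

\section{Deep neural networks}\label{deep}
Throughout this section the widths and the data are arbitrary.

\subsection{Description of the loci}
For $1 \leq k \leq \ell-1$, let
$$S_k = \{\, p \in \R^d \mid M_k = 0,\ M_\ell = 0,\ b_i = 0 \text{ for } k \leq i < \ell,\ b_\ell = \bar y \,\}.$$
The star locus and the core locus are
$$S = \bigcup_k S_k, \qquad C = \bigcup_{j<k} (S_j \cap S_k).$$
A point of $S$ has at least two zero weight matrices and satisfies $f_p \equiv \bar y$. A point of $C$ has at least three. The matrix $M_1$ is unconstrained on $S_{\ell-1}$ when $\ell \geq 3$, and on $S_{\ell-2} \cap S_{\ell-1}$ when $\ell \geq 4$. So $S$ and $C$, respectively, have positive dimension at these depths.

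\subsection{Vanishing of derivatives}

\begin{theorem}\label{star}
If $f_p(0) = \bar y$ and at least two weight matrices of $p$ are zero, then $p$ is a critical point of $L$. In particular, $S$ consists of critical points.
\end{theorem}

\begin{theorem}\label{core}
If $f_p(0) = \bar y$ and at least three weight matrices of $p$ are zero, then $p$ is a degenerate critical point of $L$, and $\Hess L(p)$ has $b$ positive and $d-b$ zero eigenvalues. In particular this holds for $p \in C$, where moreover
\begin{equation}\label{block}
\Hess L(p) = \begin{pmatrix} 0 & 0 \\ 0 & 2n I_b \end{pmatrix},
\end{equation}
the last block corresponding to the coordinates of $b_\ell$.
\end{theorem}

Let $g(q) = f_q(0)$, and let $G(q)$ be the loss incurred by predicting $g(q)$ on every input. Since $\sum_\alpha (\bar y - y_\alpha) = 0$,
\begin{equation}\label{G}
G(q) = \sum_{\alpha=1}^n |g(q) - y_\alpha|^2 = n\,|g(q) - \bar y|^2 + \sum_{\alpha=1}^n |\bar y - y_\alpha|^2.
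\end{equation}

\begin{lemma}\label{count}
If more than $k$ weight matrices of $p$ are zero, then $L$ and $G$ have the same partial derivatives of order $k$ at $p$.
\end{lemma}

\begin{proof}
A partial derivative of order $k$ at $p$ depends only on the values at points $q$ that differ from $p$ in at most $k$ coordinates. Any such $q$ still has a zero weight matrix. Hence $f_q$ is constant, and $L(q) = G(q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{star}]
Since $g(p) = \bar y$, the point $p$ minimizes $G$ by \eqref{G}. By Lemma \ref{count}, $\nabla L(p) = \nabla G(p) = 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
The point $p$ is critical by Theorem \ref{star}. Let $J$ be the $b \times d$ Jacobian of $g$ at $p$. Lemma \ref{count}, equation \eqref{G}, and $g(p) = \bar y$ give
$$\Hess L(p) = \Hess G(p) = 2n\, J^{\mathsf T} J.$$
Now $g = M_\ell h + b_\ell$, where $h$ is the output of the last hidden layer on the input $0$. The columns of $J$ belonging to $b_\ell$ therefore form $I_b$, so $J^{\mathsf T} J$ is positive semidefinite of rank $b < d$.

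If $p \in C$, then $p$ lies in some $S_k$. As $\sigma(0) = 0$, the layers $k, \ldots, \ell-1$ all output zero. Both factors of $M_\ell h$ thus vanish at $p$, so $J = (\,0 \;\; I_b\,)$, which gives \eqref{block}.
\end{proof}

\subsection{The original statements}\label{conventions}
Our formulation differs from the printed one in \cite[\S 3.1]{cooper} in three places.

First, $b_\ell$ is set equal to $\sum_\alpha y_\alpha$ there. When $M_\ell = 0$, the gradient of $L$ in $b_\ell$ is $2n(b_\ell - \bar y)$, so only $b_\ell = \bar y$ can give a critical point. This is also the value that the original proof uses.

Second, the Hessian on $C$ is said there to have one positive eigenvalue. Its $b_\ell$ block is $2nI_b$ at every point of $\R^d$, so it always has at least $b$ positive eigenvalues counted with multiplicity. By \eqref{block}, the original wording is correct for scalar outputs, and is correct for all $b$ if one counts distinct eigenvalues.

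Third, the indices $j$ and $k$ defining $C$ are allowed to coincide there, which would make $C = S$. They are required to be distinct in \cite{bcl}. The next example shows that this is necessary, and that the numbers two and three in our theorems cannot be lowered.

\begin{example*}
Take any $\ell \geq 2$, all widths $1$, $\sigma = \tanh$, and the data $(1,1)$, $(-1,-1)$. Set all biases to $0$, and let $M_1 = s$, $M_\ell = t$, and $M_i = 1$ otherwise. Then $f_p(0) = 0 = \bar y$. With $\tau$ the $(\ell-1)$-fold iterate of $\tanh$,
$$L = 2\,(t\,\tau(s) - 1)^2 = 2 - 4st + O(|(s,t)|^4).$$
The point $(s,t) = (0,0)$ lies in $S_1$ and has an indefinite Hessian. The point $(1,0)$ has one zero weight matrix and is not critical.
\end{example*}

\section{Very wide regime}\label{wide}
A network is very wide if its hidden layers have width greater than $n$.

\subsection{Level sets}
The following is \cite[Theorem 5.17]{cooper}, with the assumption that $p$ is critical removed. As in that paper and in \cite{nguyen}, we vary only the last layer.

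\begin{theorem}\label{level}
If $m_{\ell-1} \geq n$, then every $p \in \R^d$ lies in an affine subspace of dimension $(m_{\ell-1} + 1 - n)b$ on which $L$ is constant.
\end{theorem}

\begin{proof}
With the other parameters fixed, $(M_\ell, b_\ell) \mapsto (f_p(x_1), \ldots, f_p(x_n))$ is a linear map $\R^{(m_{\ell-1}+1)b} \to \R^{nb}$. Its kernel has dimension at least $(m_{\ell-1} + 1 - n)b$, and translating $p$ by an element of the kernel does not change $L$.
\end{proof}

\subsection{A nondegenerate saddle}
Let $H = \Hess L(p)$. Every direction $v$ along the subspace of Theorem \ref{level} satisfies $v^{\mathsf T} H v = 0$. If $H$ is semidefinite, as it is at a local minimum or maximum, this forces $Hv = 0$, so $H$ has at least $(m_{\ell-1}+1-n)b$ zero eigenvalues.

The same bound is stated for all critical points in \cite[Corollary 5.18]{cooper}, but an indefinite quadratic form can vanish on a subspace without being degenerate. This does happen for loss functions. Our example rests on the pairing between the incoming and outgoing weights of hidden units, which Fukumizu et al.\ \cite{fukumizu} used to produce saddles in networks with vector outputs.

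\begin{proposition}\label{saddle}
Let $\ell = 2$, $a = 1$, $b = 2$, and $\sigma(x) = x + x^3$. There is a data set with $n = 4$ such that, for every hidden width $m$, the loss $L$ has a nondegenerate saddle point.
\end{proposition}

\begin{proof}
Choose distinct $x_1, \ldots, x_4 \in \R$. The functions $1, \sigma, x\sigma', \sigma'$ are a basis of the polynomials of degree at most $3$, so the matrix of their values at these points is invertible. We may therefore choose $y_\alpha \in \R^2$ with
\begin{align*}
\sum_\alpha y_\alpha &= 0, & \sum_\alpha x_\alpha \sigma'(x_\alpha)\, y_\alpha &= (1,0), \\
\sum_\alpha \sigma(x_\alpha)\, y_\alpha &= 0, & \sum_\alpha \sigma'(x_\alpha)\, y_\alpha &= (0,1).
\end{align*}
Use coordinates $u_j = (s_j, t_j) \in \R^2$, $v_j \in \R^2$, and $c \in \R^2$ on parameter space, in which the network is
$$f(x) = c + \sum_{j=1}^m \sigma\bigl((1+s_j)x + t_j\bigr)\, v_j.$$
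Expanding about the origin of these coordinates, $L = \sum_\alpha |y_\alpha|^2 + Q$ up to terms of degree at least three, where
$$Q = \sum_{\alpha=1}^4 \Bigl| c + \sigma(x_\alpha) \sum_j v_j \Bigr|^2 - 2 \sum_j \langle u_j, v_j \rangle.$$
So the origin is critical. Suppose $\nabla Q(u,v,c) = 0$. The derivatives in $u$ give $v = 0$, those in $c$ then give $c = 0$, and those in $v$ then give $u = 0$. Hence $Q$ is nondegenerate. It vanishes on the subspace $\{v = 0,\ c = 0\}$, so it is indefinite.
\end{proof}

Nondegenerate critical points are isolated, by the inverse function theorem applied to $\nabla L$. Taking $m > 4$ thus shows that a very wide network can have an isolated saddle, which answers a question in \cite{cooper}. The example has one hidden layer and two outputs, and we make no claim about other architectures.

\section{Discussion}\label{discussion}

\subsection{Comparison of the proofs}
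The proof in \cite{cooper} writes each mixed derivative of the network as a sum of products over the layers, and then finds a vanishing factor or a cancellation in each case. Lemma \ref{count} treats all the cases at once, for the gradient and the Hessian alike. No second derivative of the network is computed, and no derivative of $\sigma$ appears in the proofs of Theorems \ref{star} and \ref{core}.

The argument also shows which hypotheses matter. The condition $\sigma(0) = 0$, the vanishing of the hidden biases, and the choice of $M_\ell$ as one of the zero matrices are needed only for the explicit form \eqref{block}. Criticality and the signature of the Hessian do not depend on them. For instance, Theorem \ref{core} gives the signature on the larger core locus defined in \cite{bcl} (again with $b_\ell = \bar y$), where only two hidden biases are required to vanish.

\subsection{Conclusion}
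At a point where a network predicts the mean label, two zero weight matrices hide the inputs from the gradient of $L$, and three hide them from the Hessian as well. This accounts for the star locus and the core locus. We have not addressed the question, raised in \cite{cooper}, of whether gradient flow can converge to the core locus from a set of positive measure.

\end{document}
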